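# Well-Founded Reasoning with Sets of Rules: A Complexity Gap Between Static and Dynamic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brewka's well-founded semantics derives preferences inside the program and runs in polynomial time, but it lets only single rules defeat their competitors. He expected that admitting sets of rules would be intractable. We prove this for a whole class of semantics and identify dynamic preferences as the cause. A self-defending set of rules is *dominant* if, on every cycle of defeats between it and its opponents, its rules are preferred one-to-one to the opposing rules. Suppose a semantics accepts dominant sets, treats derived preferences like stated ones, draws only supported conclusions, and gains no conclusions when an atom is copied. Then it is coNP-hard, and under the Exponential Time Hypothesis it cannot be computed in time $2^{o(n)}$ for $n$ rules. This holds for programs with only weak preconditions and exactly two answer sets. For programs with only weak preconditions both bounds are tight, whereas with static preferences the other three conditions can be met in polynomial time. Without the copying condition, a polynomial algorithm would make resolution weakly automatizable, and monotone circuits need size $2^{n^{\Omega(1)}}$ unconditionally.

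## 1. Introduction: Why Sets of Rules Are a Problem

Which of two rules takes precedence is often itself a matter of inference. Brewka (1996) showed that well-founded semantics can accommodate such inference. His semantics interleaves the derivation of preferences with their use, assigns a set of conclusions to every program, and takes polynomial time.

Near the end of that paper he pointed out a limitation. Consider his program, which we call $P_0$:

$$n_1: b \leftarrow not\ a \qquad n_2: c \leftarrow not\ b \qquad n_3: d \leftarrow not\ c \qquad n_4: a \leftarrow not\ d$$

Its answer sets are $\{b,d\}$ and $\{a,c\}$. If $n_1$ and $n_3$ are both preferred to $n_2$ and $n_4$, one expects $b$ and $d$. Neither is derived, because $n_1$ and $n_3$ win only together. Brewka suggested that sets of rules would have to defeat less preferred sets of rules. He rejected this as intractable, since there are exponentially many sets to examine.

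Counting sets does not settle the matter. An algorithm need not enumerate them. Moreover, a semantics need not recognize the winning sets exactly: it might accept all of them, draw some harmless further conclusions, and be easier to compute for that reason. We will see that this really happens when preferences are fixed in advance. A proof of intractability therefore has to cover semantics that nobody has defined yet.

We give such a proof. It concerns four conditions, made precise in Sections 2 and 3:

1. *Support:* every conclusion is the head of an undefeated rule.
2. *Copying:* giving an atom a second name, with the same rules and preferences, creates no new conclusions.
3. *Dominance:* a self-defending set of rules is accepted if, on every cycle of defeats between it and its opponents, its rules are preferred one-to-one to the opposing rules.
4. *Dynamics:* preferences may depend on conclusions, and derived preferences act like stated ones.

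Every semantics satisfying all four is coNP-hard. On the class of programs where we prove this, those with only weak preconditions, polynomial time is possible if either Dominance or Dynamics is given up. Unless P = NP, it is thus the combination of sets of rules and dynamic preferences that is expensive.

Section 2 fixes the setting and determines which semantics can be used with dynamic preferences. Section 3 introduces dominant sets and two semantics that accept them. Section 4 describes the programs behind the lower bounds. Section 5 proves the main theorem and two bounds that do not need Copying. Section 6 proves hardness under conditions stated in terms of answer sets. Section 7 discusses earlier work and concludes.

## 2. Ordered Programs and Dynamic Preferences

In this paper a *program* is a finite set $R$ of rules

$$c \leftarrow not\ b_1, \ldots, not\ b_m$$

where $c$ and the $b_i$ are atoms. Lower bounds for this language carry over to every larger one. Our upper bounds are claimed for this language only.

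A set of atoms $X$ *defeats* the rule above if it contains some $b_i$. A rule defeats it if its head is some $b_i$. An *answer set* is a set $X$ consisting exactly of the heads of the rules not defeated by $X$. A *cycle* is a sequence of distinct rules in which each is defeated by the next, and the last by the first.

An *ordered program* is a pair $(R,\prec)$, where $\prec$ is a strict partial order on $R$. As in Brewka's paper, $r \prec s$ means that $r$ is preferred. A *semantics* $S$ assigns to every ordered program a set $S(R,\prec)$ of its atoms.

On ordered programs, with $\prec$ given as facts, Brewka's definitions simplify as follows. Let $Y$ be the least set of rules that contains $r$ whenever, for each rule $o$ defeating $r$,

- some rule of $Y$ defeats $o$, or
- $r \prec o$ and $r$ defeats $o$.

Then $WFS^{pr}(R,\prec)$ is the set of heads of $Y$.

Our first two conditions are basic requirements. The second uses the following operation. To *copy* an atom $a$, take a new atom $a'$, add for each rule with head $a$ a rule with head $a'$ and the same body, and then change some occurrences of $not\ a$ to $not\ a'$. Each rule of the new program has an *origin* in the old one, and two rules are ordered exactly as their origins are. By construction:

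$(*)$ The origins of the rules defeating $r$ are exactly the rules defeating the origin of $r$.

**Definition 1** *$S$ satisfies* Support *if each atom of $S(R,\prec)$ is the head of a rule not defeated by $S(R,\prec)$. It satisfies* Copying *if every atom of $R$ that is concluded after copying an atom is also concluded before.*

$WFS^{pr}$ satisfies Copying: by $(*)$ and induction, a rule entering $Y$ in the new program has its origin in the old $Y$. That it satisfies Support will follow from the proof of Proposition 2.

We now let preferences depend on conclusions. A *policy* for $R$ is a finite set $Q$ of strict rules

$$r \prec s \leftarrow a_1,\ldots,a_k \qquad (k \ge 0)$$

where $r,s \in R$ and the $a_i$ are atoms of $R$. For a set of atoms $X$, let $\prec_X$ be the transitive closure of the heads of those rules of $Q$ whose bodies lie in $X$. The policy is *acyclic* if $\prec_X$ is irreflexive for every $X$.

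An acyclic policy can never produce contradictory preferences. If derived preferences act like stated ones, the conclusions under such a policy must be those that $S$ draws from the preferences they yield. We ask only that some such set exist.

**Definition 2** *$S$ satisfies* Dynamics *if for every program $R$ and acyclic policy $Q$ there is a set $X$ with $X = S(R,\prec_X)$.*

Brewka obtains his conclusions as the least fixpoint of a monotone operator. Monotonicity turns out to be forced.

**Proposition 1** *$S$ satisfies Dynamics iff $S(R,\prec) \subseteq S(R,\prec')$ whenever the order $\prec'$ contains $\prec$.*

**Proof:** If the inclusion always holds, then $X \mapsto S(R,\prec_X)$ is monotone and has a fixpoint. Conversely, suppose $a \in S(R,\prec) \setminus S(R,\prec')$. Let $Q$ state the pairs of $\prec$ as facts and derive the pairs of $\prec'$ from $a$. This policy is acyclic. Let $X$ be a fixpoint. If $a \in X$, then $X = S(R,\prec')$, which omits $a$. If $a \notin X$, then $X = S(R,\prec)$, which contains $a$. Both cases are contradictory. $\square$

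In particular, $WFS^{pr}$ satisfies Dynamics.

## 3. Adding Sets of Rules

Two sets of rules can be compared by their best members, by their worst members, or by adding up weights. We do not want to choose among these methods, so we prescribe the outcome only in a case where they agree. Say that $A$ *outranks* $B$ if there is a bijection $f: A \to B$ with $r \prec f(r)$ for all $r \in A$.

In $P_0$ there is one cycle, and $\{n_1,n_3\}$ should win if it outranks $\{n_2,n_4\}$. In a larger program a set may meet its opponents on many cycles. We insist on accepting it only if it wins on all of them.

**Definition 3** *A set $C \subseteq R$ is* dominant *wrt. $\prec$ if*

1. *no rule of $C$ defeats a rule of $C$,*
2. *every rule that defeats a rule of $C$ is defeated by a rule of $C$, and*
3. *on every cycle whose rules lie alternately inside and outside $C$, those inside outrank those outside.*

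*$S$ satisfies* Dominance *if $S(R,\prec)$ contains the heads of the rules of every dominant set.*

We call the cycles in item 3 the *$C$-cycles*. Note that Dominance leaves a semantics free to draw further conclusions.

Two semantics satisfying Dominance can be obtained from a game. A *dispute* about $r$ is a sequence $c_1,o_1,c_2,o_2,\ldots$ of rules, with $c_1=r$, in which every later rule defeats its predecessor. The opponent chooses the $o_i$ and the proponent chooses $c_2,c_3,\ldots$. A player who cannot move loses.

Let $rk(r)$ be the largest $k$ for which there is a chain $r_1 \prec \cdots \prec r_k \prec r$. We consider two criteria for the proponent to win an infinite dispute:

- *Rank:* $\liminf_k \frac1k \sum_{i \le k} (rk(o_i) - rk(c_i)) > 0$.
- *Cover:* for each rule $o$ that the opponent plays infinitely often, the proponent plays some $c \prec o$ infinitely often.

**Definition 4** *A rule is* justified *under a criterion if the proponent has a winning strategy in the dispute about it. $Rank(R,\prec)$ and $Cover(R,\prec)$ are the sets of heads of the rules justified under the respective criterion.*

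**Proposition 2** *Under either criterion, no justified rule defeats a justified rule, and all members of dominant sets are justified. Both semantics satisfy Support, Copying and Dominance, and both contain $WFS^{pr}$.*

**Proof:** *Support.* Suppose $r$ and $r'$ are justified and $r'$ defeats $r$. In the dispute about $r$, let the proponent follow her winning strategy. Let the opponent open with $r'$ and then follow the winning strategy for $r'$. Neither is ever stuck, so both $c_1,o_1,c_2,\ldots$ and $o_1,c_2,o_2,\ldots$ are infinite and meet the criterion.

For Rank this is impossible, because the two sums add up to the bounded quantity $rk(c_{k+1})-rk(c_1)$. For Cover it is impossible, because some rule is $\prec$-minimal among those occurring infinitely often. Support follows.

*Dominance.* Let $C$ be dominant. Starting in $C$, the proponent can always answer within $C$, and the opponent's rules then lie outside $C$. Consider an infinite dispute of this kind.

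By repeatedly cutting out cycles, we split its first $2k$ moves into $C$-cycles and at most $|R|$ remaining moves. A $C$-cycle of length $2t$ contributes at least $t$ to the sum in Rank, since $c \prec o$ implies $rk(c)<rk(o)$. The sum is therefore at least $k-O(|R|^2)$, and Rank is met.

For Cover, a recurring rule $o$ of the opponent lies on a $C$-cycle consisting of recurring rules. Its partner on that cycle is preferred to $o$ and is played infinitely often by the proponent.

*Copying.* By $(*)$, the proponent can play in the old program by simulating a dispute in the new one. She lifts the opponent's moves and plays the origins of her own. Passing to origins preserves ranks. It also preserves the Cover criterion, since a recurring rule has a recurring lift.

*Containment.* From a rule of $Y$, the proponent answers with a rule that entered $Y$ earlier if she can, and repeats her rule otherwise. In an infinite dispute she eventually repeats one rule against less preferred ones. This meets both criteria, so all rules of $Y$ are justified. $\square$

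**Proposition 3** *$Rank$ is computable in polynomial time. $Cover$ satisfies Dynamics, membership in it is in coNP, and it is computable in time $2^{O(|R|)}$.*

**Proof:** The game has $2|R|$ positions, each consisting of the last rule and the player to move. Dead ends can be replaced by loops that are losing for the player who is stuck.

Rank gives a mean-payoff game with integer weights of absolute value at most $|R|$, which the proponent wins iff its value is positive. Values can be computed in time polynomial in the size of the game and the largest weight (Zwick & Paterson, 1996).

The Cover criterion is monotone in $\prec$, so Proposition 1 gives Dynamics. It is a Streett condition with one pair per rule, and deciding whether the Streett player wins is in coNP (Emerson & Jutla, 1999). McNaughton's (1993) algorithm solves such a game with polynomial work and polynomially many recursive calls on proper subsets of the positions. Storing the result for each subset gives time $2^{O(|R|)}$. $\square$

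So for static preferences, accepting all dominant sets is tractable. To see what goes wrong with dynamic ones, give $P_0$ the acyclic policy

$$n_1 \prec n_2, \qquad n_4 \prec n_1 \leftarrow b, \qquad n_2 \prec n_3 \leftarrow b.$$

From the first preference alone, $Rank$ concludes $\{b,d\}$. But $b$ yields $n_4 \prec n_1 \prec n_2 \prec n_3$. Now $\{n_2,n_4\}$ is dominant and $b$ must be withdrawn. There is no fixpoint.

Before drawing a conclusion, a dynamic semantics must be sure that no further preferences could make the other side dominant. We show next that this can amount to proving a formula unsatisfiable.

## 4. A Cross-Examination Example

A witness claims to know an assignment satisfying certain clauses. An examiner asks about some variables, and for each he denies one of its two literals. She then cites a clause, and he must affirm one of its literals. She objects, and the examination starts again. We model this so that the examiner's rules win when the witness contradicts himself, while a truthful witness wins under a suitable extension of the preferences.

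**Definition 5** *A* plan *$H$ has nodes $1,\ldots,N$, a set of* questions *$(j,x,i,i')$ with $x$ a variable and $i,i'>j$ nodes, and a set of* citations *$(j,K)$ with $K$ a nonempty clause. Every node $j$ has at least one question or citation. The* answers *to $(j,x,i,i')$ are $(j,x,i)$ and $(j,\bar x,i')$.*

The answer $(j,\ell,i)$ denies the literal $\ell$ at node $j$ and leads to node $i$. The program $R_H$ has the following rules, for all questions, their answers, all citations, and all literals of cited clauses:

$$\begin{array}{rl}
ask(j,x,i,i'): & node_j \leftarrow not\ no_{j,x,i},\ not\ no_{j,\bar x,i'}\\
deny(j,\ell,i): & no_{j,\ell,i} \leftarrow not\ noted_{j,\ell,i}\\
note(j,\ell,i): & noted_{j,\ell,i} \leftarrow not\ go_{j,\ell,i}\\
pass(j,\ell,i): & go_{j,\ell,i} \leftarrow not\ node_i\\
cite(j,\{\ell_1,\ldots,\ell_p\}): & node_j \leftarrow not\ yes_{\ell_1},\ldots,not\ yes_{\ell_p}\\
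\mathit{affirm}(\ell): & yes_\ell \leftarrow not\ obj_\ell\\
object(\ell): & obj_\ell \leftarrow not\ again\\
restart: & again \leftarrow not\ node_1
\end{array}$$

The rules $ask$, $note$, $cite$ and $object$ are the examiner's, or *E-rules*. The others are the witness's, or *W-rules*. Let $A_E$ and $A_W$ be the respective sets of heads. Every defeat is between an E-rule and a W-rule, and $A_E$ and $A_W$ are both answer sets. There are no others: without $restart$ the program has no cycle, so an answer set is determined by whether it contains $again$.

Up to rotation, every cycle has the form

$$ask_1, deny_1, note_1, pass_1,\ \ldots,\ ask_k, deny_k, note_k, pass_k,\ cite, \mathit{affirm}, object, restart$$

with $k \ge 0$. Here subscripts count the questions, and the nodes visited start at 1 and increase. We call such a sequence a *round*.

The order $\prec_H$ consists of all pairs of the following forms, where a dot stands for arbitrary arguments:

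$$\begin{array}{ll}
ask(j,\cdot) \prec deny(j,\cdot) & ask(\cdot) \prec restart\\
note(j,\ell,i) \prec pass(j,\ell,i) \qquad & note(j,\ell,i) \prec \mathit{affirm}(\ell)\\
cite(\cdot) \prec pass(\cdot) & object(\ell) \prec deny(j,\ell,i)
\end{array}$$

Each pair leads from an E-rule to a W-rule, so this is a strict partial order. In programs obtained by copying, we describe rules by their origins.

**Lemma 1** *Consider $(R_H,\prec_H)$, or an ordered program obtained from it by copying atoms other than $again$. Let $C$ be a set of E-rules containing a rule for every head of an E-rule. If every $C$-cycle affirms a literal that it also denies, then $C$ is dominant.*

**Proof:** $C$ defeats no E-rule and every W-rule, which gives items 1 and 2 of Definition 3. A cycle contains $restart$ exactly once, so its origins form a round. Suppose the affirmed literal is denied at question $t$. For $s \ne t$ use the pairs $ask_s \prec deny_s$ and $note_s \prec pass_s$. Complete the bijection with

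$$ask_t \prec restart, \qquad note_t \prec \mathit{affirm}, \qquad cite \prec pass_t, \qquad object \prec deny_t. \qquad\square$$

For an assignment $y$, let $C_y$ contain $restart$, all $pass$ rules, the $deny$ rules for literals false in $y$, and the $\mathit{affirm}$ rules for literals true in $y$. Although every preference in $\prec_H$ favours the examiner, the order can be extended to favour $C_y$.

**Lemma 2** *For every assignment $y$ there is an order $\prec^y$ containing $\prec_H$ under which the W-rules outrank the E-rules on every $C_y$-cycle. If $y$ satisfies all cited clauses, then $C_y$ defeats every E-rule and is dominant wrt. $\prec^y$.*

**Proof:** Put $M=2N+2$ and assign levels as follows.

| Level | Rules |
|---|---|
| $0$ | $note(j,\ell,i)$ with $\ell$ true; $object(\ell)$ with $\ell$ false |
| $1$ | $\mathit{affirm}(\ell)$ with $\ell$ true |
| $2j$ | $ask(j,\cdot)$ |
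| $2j+1$ | $deny(j,\ell,i)$ with $\ell$ false |
| $M$ | $cite(\cdot)$ and $restart$ |
| $M+2j$ | $note(j,\ell,i)$ with $\ell$ false |
| $M+2j+1$ | $pass(j,\cdot)$ |
| $2M$ | $object(\ell)$ with $\ell$ true |
| $2M+1$ | $deny(j,\ell,i)$ with $\ell$ true; $\mathit{affirm}(\ell)$ with $\ell$ false |

Let $r \prec^y s$ iff $r$ has a smaller level than $s$. The pair $note \prec_H \mathit{affirm}$ has levels $0<1$ for a true literal and $M+2j<2M+1$ for a false one. The pair $object \prec_H deny$ has levels $2M<2M+1$ for a true literal and $0<2j+1$ for a false one. The other four forms can be read off directly. Hence $\prec^y$ contains $\prec_H$.

A $C_y$-cycle is a round that denies only false literals and affirms a true one. Its rules fall into the two lists

$$\mathit{affirm},\ ask_1,\ deny_1,\ \ldots,\ ask_k,\ deny_k,\ cite$$
$$restart,\ note_1,\ pass_1,\ \ldots,\ note_k,\ pass_k,\ object.$$

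Since the nodes increase, levels strictly increase along each list. Each list alternates between W-rules and E-rules, beginning with a W-rule and ending with an E-rule. Pairing every W-rule with its successor proves the first claim.

$C_y$ defeats every $ask$ rule, because one of the two literals is false. It defeats the $note$ rules through $pass$ and the $object$ rules through $restart$. If $y$ satisfies the cited clauses, it defeats the $cite$ rules too. As it defeats no W-rule, it is then dominant. $\square$

Let $F$ be a nonempty set of nonempty clauses over $x_1,\ldots,x_v$. Its *linear plan* has nodes $1,\ldots,v+1$, the questions $(j,x_j,j+1,j+1)$ for $j \le v$, and the citations $(v+1,K)$ for $K \in F$. We write $(R_F,\prec_F)$ for its ordered program, which has at most $11v+|F|+1$ rules.

**Lemma 3** *If $F$ is unsatisfiable, finitely many copying steps turn $(R_F,\prec_F)$ into an ordered program in which a dominant set contains a rule with head $node_1$.*

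**Proof:** List the atoms so that in every rule except $restart$ the head precedes the atoms of the body. Go through the list, omitting $again$. If the current atom occurs in several bodies, copy it until each of these bodies has its own version. This creates new occurrences only of later atoms. At the end, every atom except $again$ occurs in exactly one body. Neither $node_1$ nor $again$ has been copied.

Each version of $node_{v+1}$ is therefore reached from $node_1$ by a unique sequence of questions and answers. This sequence denies one literal of each variable. Since $F$ is unsatisfiable, it denies all literals of some clause $K$. For this version of $node_{v+1}$, select the rule citing $K$.

Let $C$ consist of the selected rules and all $ask$, $note$ and $object$ rules. Every $C$-cycle affirms a literal it has denied, so Lemma 1 applies. $\square$

## 5. Complexity

We can now prove the main result. The exponentially large program of Lemma 3 occurs only in the argument and is never built by the reduction.

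**Theorem 1** *Let $S$ satisfy Support, Copying, Dominance and Dynamics. Deciding whether $a \in S(R,\prec)$ is coNP-hard. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(|R|)}$. Both claims hold for programs that have exactly two answer sets and no odd cycle, and in which one rule lies on all cycles.*

**Proof:** We show that $node_1 \in S(R_F,\prec_F)$ iff $F$ is unsatisfiable.

If $F$ is unsatisfiable, Dominance yields $node_1$ in the program of Lemma 3. Applying Copying to each step in reverse order gives $node_1 \in S(R_F,\prec_F)$.

If $y$ satisfies $F$, Lemma 2 and Dominance give $again \in S(R_F,\prec^y)$. The only rule for $again$ is defeated by $node_1$, so Support gives $node_1 \notin S(R_F,\prec^y)$. By Proposition 1, $node_1 \notin S(R_F,\prec_F)$.

The ordered program is constructed in polynomial time and has $O(v+|F|)$ rules. The Exponential Time Hypothesis excludes time $2^{o(v+|F|)}$ for 3-SAT (Impagliazzo, Paturi, & Zane, 2001). $\square$

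By Propositions 2 and 3, $Cover$ satisfies all four conditions and matches both bounds. Dropping Dominance admits $WFS^{pr}$ and dropping Dynamics admits $Rank$, and both are polynomial. Dropping Support admits the semantics that concludes everything.

It remains to ask whether one could escape by giving up Copying. Our next result gives two obstacles, which need some terminology.

Resolution is *weakly automatizable* iff some algorithm, given $F$ and $N$ and running in time polynomial in $N$ and the size of $F$, accepts when $F$ has a resolution refutation with at most $N$ clauses and rejects when $F$ is satisfiable (Pudlák, 2003). No such algorithm is known.

A *monotone circuit for $S$, $R$ and $a$* has binary AND and OR gates and one input for each pair of rules. Given any strict partial order $\prec$ on $R$, it decides whether $a \in S(R,\prec)$. This model includes inductive definitions in Brewka's style. Suppose that, for fixed $R$, the conclusions are derived from the preference facts by a Horn program of size $s$ with arbitrary auxiliary atoms. Unfolding the fixpoint iteration then gives a monotone circuit of size $O(s^2)$. The definition of $Y$ in Section 2 can be written as such a program with $s=O(|R|^2)$.

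**Theorem 2** *Let $S$ satisfy Support, Dominance and Dynamics.*

1. *If $S$ is computable in polynomial time, then resolution is weakly automatizable.*
2. *There are $\varepsilon>0$ and arbitrarily large programs $R$, independent of $S$, such that every monotone circuit for $S$, $R$ and $node_1$ has size at least $2^{|R|^\varepsilon}$.*

**Proof of 1:** We may assume that $F$ is a nonempty set of nonempty clauses. Let $H$ be the *complete plan* on $N$ nodes, with all possible questions about variables of $F$ and all citations of clauses of $F$. It has polynomial size. If $F$ is satisfiable, then $node_1 \notin S(R_H,\prec_H)$ by the argument in Theorem 1, which did not use Copying in this case.

Suppose $F$ has a refutation with $t \le N$ clauses. List it backwards as $D_1=\emptyset,D_2,\ldots,D_t$. Select one rule for each node $j$:

- If $j \le t$ and $D_j \in F$, select $cite(j,D_j)$.
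- Otherwise, if $j \le t$, then $D_j$ is the resolvent on some $x$ of clauses $D_i \ni x$ and $D_{i'} \ni \bar x$ with $i,i'>j$. Select $ask(j,x,i,i')$.
- If $j>t$, select any citation at $j$.

Let $C$ consist of these rules and all $note$ and $object$ rules. A $C$-cycle visits only nodes $j \le t$, and on reaching $j$ it has denied all literals of $D_j$. Indeed, $D_1$ is empty, and the answer $(j,\ell,i)$ leads to a clause $D_i \subseteq D_j \cup \{\ell\}$. So the affirmed literal has been denied. Lemma 1 and Dominance give $node_1 \in S(R_H,\prec_H)$. $\square$

For the second part we use two published results. The *width* of a refutation is the size of its largest clause.

(a) There are unsatisfiable 3-CNF formulas $\Phi_k$ with $O(k^2)$ variables that have resolution refutations of length $k^{O(1)}$, but all of whose refutations have width $\Omega(k)$ (Bonet & Galesi, 2001).

A *rectangle-dag* for a search problem with inputs in $I \times J$ is a rooted acyclic graph of out-degree at most two whose vertices carry product sets. The root carries $I \times J$. The set of an inner vertex is covered by those of its children. Each leaf has a solution that is valid throughout its set.

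(b) There is a constant $\Delta$ with the following property (Garg, Göös, Kamath, & Sokolov, 2020). Let $\Phi$ be unsatisfiable, with variables $z_1,\ldots,z_v$ and minimum refutation width $w$, and let $m=v^\Delta$. The input is a vector $p \in \{1,\ldots,m\}^v$ together with an assignment $y$ to variables $z_{i,h}$, where $i \le v$ and $h \le m$. The task is to find a clause of $\Phi$ falsified by $z_i := y(z_{i,p_i})$. Every rectangle-dag for this task has size $v^{\Omega(w)}$.

**Proof of 2:** Take $\Phi=\Phi_k$, and let $N$ be the length of its refutation in (a). Let $\Phi[p]$ result from renaming each $z_i$ to $z_{i,p_i}$, and let $U=\bigcup_p \Phi[p]$. Then $|U| \le |\Phi|m^3$. Let $H$ be the complete plan for $U$ on $N$ nodes. Obtain $R$ from $R_H$ by adding, for each $K \in U$, the rules

$$admit(K): in_K \leftarrow not\ out_K \qquad\qquad bar(K): out_K \leftarrow not\ in_K$$

and adding $not\ out_K$ to the body of every $cite(j,K)$. The only new cycles are the pairs $admit(K), bar(K)$, and $|R|=k^{O(1)}$. For $G \subseteq U$, let $\prec_{H,G}$ extend $\prec_H$ by $admit(K) \prec bar(K)$ for all $K \in G$. Put $f(G)=1$ iff $node_1 \in S(R,\prec_{H,G})$.

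Let $G=\Phi[p]$. It has a refutation of length $N$. Form the set $C$ of part 1, citing only clauses of $G$, and add $admit(K)$ for all $K \in G$. Each new defeater $bar(K)$ is defeated by $admit(K)$, which is preferred to it. The set is thus dominant, and $f(\Phi[p])=1$.

Next let $G_y$ be the set of clauses of $U$ satisfied by an assignment $y$. Extend $\prec^y$ by $admit(K) \prec bar(K)$ for $K \in G_y$, and by the opposite preference for $K \notin G_y$. This order contains $\prec_{H,G_y}$. Add to $C_y$ the rules $bar(K)$ for $K \notin G_y$. Every $cite$ rule is now defeated, by an $\mathit{affirm}$ rule or by a $bar$ rule. Each added $bar(K)$ defeats its only defeater and is preferred to it. By Lemma 2 the enlarged set also wins on the rounds, so it is dominant. Dominance, Support and Proposition 1 give $f(G_y)=0$.

Fixing inputs turns a monotone circuit for $S$, $R$ and $node_1$ into one for $f$. To each gate or input $g$ attach the set

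$$\{p : g(\Phi[p])=1\} \times \{y : g(G_y)=0\}.$$

The output carries all pairs, and the set of a gate is covered by those of its two arguments. Constants carry the empty set. At the input for $K$ we have $K \in \Phi[p] \setminus G_y$, so the clause of $\Phi$ from which $K$ arose solves the task in (b). The circuit is therefore a rectangle-dag and has size $2^{\Omega(k)}$. Since $|R|=k^{O(1)}$, the claim follows. $\square$

Part 2 needs no complexity assumption, and it allows unlimited preprocessing of $R$.

## 6. Relation to Answer Sets

Dynamics describes semantics whose conclusions depend only on the preferences actually derived. One might instead inspect the whole policy, for instance to distinguish false preferences from undecided ones. We now show that hardness remains if the conclusions must be correct for the answer sets that respect their own preferences. This is the analogue, for sets of rules, of Brewka's correctness result (his Proposition 4).

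**Definition 6** *A policy $Q$ is* coherent *for $R$ if $\prec_X$ is irreflexive for $X=\emptyset$ and for every answer set $X$. An answer set $X$* respects *$Q$ if it contains the heads of all sets that are dominant wrt. $\prec_X$.*

When an atom is copied, each rule of the policy is repeated for the copies of the rules it compares.

**Theorem 3** *Let $D$ assign a set of atoms to every program $R$ with a coherent policy $Q$. Suppose that*

1. *$D(R,Q)$ contains the heads of all sets dominant wrt. $\prec_\emptyset$,*
2. *copying creates no new conclusions among the old atoms, and*
3. *$D(R,Q)$ is contained in every answer set that respects $Q$.*

*Then deciding whether $a \in D(R,Q)$ is coNP-hard.*

**Proof:** Let $R$ consist of $R_F$ and the *choice rules* $t_x \leftarrow not\ f_x$ and $f_x \leftarrow not\ t_x$ for each variable $x$. Every answer set determines an assignment $y$.

By the table in Lemma 2, whether $r \prec^y s$ depends on the values of at most two variables. Let $Q$ state $\prec_F$ as facts and derive $r \prec s$ from each combination of these values for which it holds, using the atoms $t_x$ and $f_x$. This policy has polynomial size. An answer set with assignment $y$ yields exactly $\prec^y$, so $Q$ is coherent. It stays coherent under the copying steps of Lemma 3.

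If $F$ is unsatisfiable, then Lemma 3 and conditions 1 and 2 give $node_1 \in D(R,Q)$. Here we use that a dominant set remains dominant when the order grows.

If $y$ satisfies $F$, let $X$ be the answer set consisting of $A_W$ and the atoms encoding $y$. Let $C$ be dominant wrt. $\prec^y$. The set $C_y$ is dominant too and defeats every E-rule, so by Proposition 2 there is no E-rule in $C$. Nor is there a choice rule in $C$, because it forms a cycle with an incomparable rule. Thus the heads of $C$ lie in $A_W$, and $X$ respects $Q$. Condition 3 gives $node_1 \notin D(R,Q)$. $\square$

Another option is to select preferred answer sets. One of Brewka's reasons for leaving his earlier approach (Brewka, 1994) was that reasoning about preferences could eliminate all extensions. If that is to be avoided, even checking a given answer set becomes hard.

**Theorem 4** *Let $\Sigma(R,\prec)$ be a set of answer sets of $R$, for each ordered program. Suppose that*

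1. *every selected answer set contains the heads of all dominant sets,*
2. *an old atom lying in all selected answer sets after copying does so before, and*
3. *for every program $R$ without odd cycles and every acyclic policy there is an $X \in \Sigma(R,\prec_X)$.*

*Then deciding whether $X \in \Sigma(R,\prec)$ is NP-hard, even for programs with exactly two answer sets.*

**Proof:** If $F$ is unsatisfiable, Lemma 3 and conditions 1 and 2 put $node_1$ into every member of $\Sigma(R_F,\prec_F)$. So $A_W$ is not selected.

If $y$ satisfies $F$, take the acyclic policy that states $\prec_F$ and derives $\prec^y$ from $node_1$. By condition 3, either $A_E \in \Sigma(R_F,\prec^y)$ or $A_W \in \Sigma(R_F,\prec_F)$. Lemma 2 and condition 1 exclude the first case. Hence $A_W \in \Sigma(R_F,\prec_F)$ iff $F$ is satisfiable. $\square$

## 7. Related Work and Conclusions

The question and the program $P_0$ are due to Brewka (1996). Schaub and Wang (2002) gave another polynomial well-founded semantics for ordered programs, which also tests rules one at a time. Delgrande, Schaub and Tompits (2003) compile static and dynamic preferences into ordinary programs, so that in their approach dynamic preferences do not raise the complexity of answer set reasoning. Judging preference semantics by general principles goes back at least to Brewka and Eiter (1999).

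The closest complexity results we know are those of Rintanen (1998), who analyses several prioritized default logics under total and under partial priorities. They concern particular definitions of preferred extension. Our bounds apply to every semantics meeting the stated conditions, whatever it does in the cases those conditions leave open. Theorem 1 also holds on programs whose two answer sets are known beforehand, so the difficulty lies entirely in the preferences.

Several ingredients come from elsewhere. Items 1 and 2 of Definition 3 are Dung's (1995) admissibility, and disputes are a standard proof theory in argumentation (Prakken & Sartor, 1997). One-to-one comparison is a familiar way of ranking sets; Maly and Wallner (2021) survey set rankings in argumentation. Catching a player who uses complementary literals is the idea behind the hardness of Streett games (Emerson & Jutla, 1999) and of games with several weights (Chatterjee, Doyen, Henzinger, & Raskin, 2010). Those reductions fix a winning condition. The additional step here is Lemma 2: in both cases the winner outranks the loser, so no choice of comparison that respects outranking avoids the reduction.

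Reading a refutation as an examiner's strategy is standard (Pudlák, 2000), as is the passage from monotone circuits to rectangle-dags (see Garg et al., 2020). Atserias and Maneva (2011) and Beckmann, Pudlák and Thapen (2014) reduce games to weak automatizability, and Theorem 2 reduces in the opposite direction. The NP-hardness of finding short refutations (Atserias & Müller, 2020) does not by itself rule out weak automatizability.

Two limits of our results should be noted. First, they concern semantics that accept all dominant sets. A semantics may handle $P_0$ through a more demanding comparison, such as requiring every rule of one set to be preferred to every rule of the other, and we claim no lower bound for it. Second, we do not know whether coNP-hardness holds without Copying.

Within these limits, Brewka's expectation is confirmed, though the number of sets does not explain it. All dominant sets can be accepted in polynomial time when the preferences are fixed. The cost arises when conclusions must remain valid under the preferences that they themselves may produce.
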